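\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\icx}{\le_{\mathrm{icx}}}

\begin{document}

\title{\bf The effective number of observations: a comparison theorem for dependent data, with applications to deep regression under covariate shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
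Risk bounds for deep regression from dependent data often rest on a Bernstein-type inequality in which the sample size $n$ is replaced by an effective number of observations $\varphi(n)$. The name suggests that the data behave like $\varphi(n)$ independent observations. This paper determines when they do. We prove that the empirical process is dominated by that of $\varphi(n)$ i.i.d.\ observations, for every even convex functional and up to a constant dilation, if and only if two inequalities hold for one function at a time: the Bernstein inequality itself, and a Poisson upper bound for a random subsample. The theorem involves no mixing, entropy or boundedness condition, and loses no logarithmic factor. The Bernstein inequality alone is not sufficient. As consequences, symmetrization, Talagrand's inequality and the matrix Bernstein inequality hold for such data with $\varphi(n)$ in place of $n$, and Hoeffding's comparison between sampling with and without replacement extends, up to a universal constant, to all negatively correlated designs. For Huber and quantile regression under covariate shift, we obtain an oracle inequality for any class of predictors, any penalty and any density ratio.

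\section{Introduction}

The theory of deep neural network (DNN) estimators from independent data draws on many tools, including covering numbers \cite{SH}, pseudo-dimension \cite{BHLM} and norm-based Rademacher bounds \cite{GRS}. Covariate shift has been studied in this setting by \cite{Feng}. For dependent data, such results are usually proved again, for one dependence structure and one class of predictors at a time.

\medskip

Hang et al.\ \cite{Hang} proposed to unify this work through a single hypothesis: the observations satisfy Bernstein's inequality with $n$ replaced by an \emph{effective number of observations} $\varphi(n)$. Kengne and Mossa Ockegna \cite{KM} use this hypothesis for the model
\begin{equation}\label{model}
Y_t=h_0(X_t)+\xi_t,\qquad Z_t=(X_t,Y_t),
\end{equation}
under covariate shift. They show that sparse-penalized DNN estimators obey the i.i.d.\ bounds with $\varphi(n)$ in place of $n$. Both papers present the analogy with $\varphi(n)$ independent observations as a heuristic. Their hypothesis concerns a single function, and their proofs pass to a class of functions by a union bound over a sup-norm net. This is why the networks in \cite{KM} have bounded weights and a compact domain. The approach gives no access to symmetrization, on which most of the i.i.d.\ theory is built.

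\medskip

We ask when the heuristic is true. Let $P_n$ be the empirical measure of the data, $P$ their marginal distribution, and $P_m^*$ the empirical measure of $m=\varphi(n)$ independent draws from $P$. We look for the inequality
\begin{equation}\label{goal}
\E\,\Psi(P_n-P)\le \E\,\Psi\big(K(P_m^*-P)\big)\quad\text{for every even convex functional }\Psi,
\end{equation}
with one constant $K$. It covers all moments and exponential moments of the supremum over any class of functions.

\medskip

Comparisons with independent data are known under specific structures. Hoeffding \cite{Hoe} proved \eqref{goal} for uniform sampling without replacement. For negatively associated variables, Shao \cite{Shao} compared real sums and their running maxima. For $\beta$-mixing processes, blocking gives a comparison with an additive error and a reduced sample size \cite{Yu}. Uniform convergence under Dobrushin's condition is studied in \cite{DDDJ,Dob}. Ergodicity alone gives uniform laws without rates \cite{AN,vH13}. To our knowledge, no criterion for \eqref{goal} in terms of single functions was known. Our contributions are the following.
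\begin{enumerate}
\item[(i)] \textbf{A necessary and sufficient condition.} Inequality \eqref{goal} holds if and only if the data satisfy the Bernstein inequality and have a random subsample, of size of order $m$, that clusters no more than a Poisson process (Theorem \ref{main}). The constants on either side depend only on those on the other side. In particular, if the Laplace transform of $P_n$ is bounded by that of $P_n^*$, then \eqref{goal} holds with $m=n$ and a universal $K$.
\item[(ii)] \textbf{Regression under covariate shift.} The target risk of any reweighted penalized estimator is bounded by an offset Rademacher complexity of $\varphi(n)$ independent covariates (Theorem \ref{oracle}). This covers networks with unrestricted weights or width, and density ratios that are neither bounded nor truncated.
\item[(iii)] \textbf{Negative dependence.} Inequality \eqref{goal} holds with a universal constant for every negatively correlated sampling design of fixed size (Proposition \ref{neg}). Matrix concentration follows. It was known for strongly Rayleigh and $\ell_\infty$-independent designs \cite{KS,KKS}.
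\end{enumerate}

The closest earlier result is Gaussian. Talagrand showed that a subgaussian process has expected supremum at most a constant times that of the corresponding Gaussian process (see \cite{Tal}). Van Handel \cite{vH25}, building on Liu \cite{Liu}, strengthened this to convex order. Theorem \ref{main} is the counterpart for empirical measures, where a second condition appears.

Our two main lemmas are versions for couplings of known theorems on independent data. Lemma \ref{positive} corresponds to the theorem of Park and Pham \cite{PP} on positive processes. Its proof adapts the spread lemma \cite{ALWZ,FKNP}, in the entropy form of \cite{Tao} and with the posterior resampling of \cite{MNSZ}. Lemma \ref{decomp} corresponds to the decomposition theorem of Bednorz and Martynek (see \cite{BM,Tal}), which rests on the Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL}. The ideas of integrating an estimation error over noise levels and of using Cauchy noise come from the Bayesian proofs in \cite{Zad,LZ}. We prove both lemmas in full.

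\medskip

Section \ref{s2} sets out the framework. Section \ref{s3} states the comparison theorem, and Section \ref{s4} applies it to regression. Examples are given in Section \ref{s5} and open questions in Section \ref{s6}. Section \ref{s7} contains the proofs.

\section{Regression framework and deep neural networks}\label{s2}

\subsection{Some notations}
The sample $\D=(Z_1,\dots,Z_n)$ takes values in a standard Borel space $\mathcal Z$. We set $P_n=n^{-1}\sum_t\delta_{Z_t}$ and $P=\E P_n$. For a stationary process $P$ is the marginal distribution, but stationarity is not assumed.
\begin{itemize}
\item For a measure $\nu$, $\nu g$ or $\nu(g)$ is the integral of $g$, and $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$.
\item $m=\varphi(n)$ is a positive integer. The variables $Z_i^*$ are i.i.d.\ with distribution $P$, and $P_m^*=m^{-1}\sum_{i\le m}\delta_{Z_i^*}$. The $\varepsilon_i$ are independent uniform signs, independent of the $Z_i^*$.
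\item $a\lesssim b$ means $a\le cb$, where $c$ depends only on the constants in the assumptions in force.
\end{itemize}

\subsection{Huber and quantile regression under covariate shift}
In model \eqref{model}, assume $\|h_0\|_\infty\le F$. The target distribution is $Q(dx,dy)=r(x)P(dx,dy)$, where $r$ is the density ratio of the covariates. Let $\ell_\tau$ be the Huber or the quantile loss, with Lipschitz constant $\mathcal K_\ell$. Define
\[
G_h(x,y)=r(x)\big[\ell_\tau(y-h(x))-\ell_\tau(y-h_0(x))\big],\qquad \mathcal E_Q(h)=PG_h .
\]
Thus $\mathcal E_Q(h)$ is the excess risk of $h$ on the target distribution.

\subsection{Some assumptions}
\begin{itemize}
\item[\textbf{(A1)}:] There are $C,c_\gamma,c_A>0$ such that, whenever $Pg=0$, $Pg^2\le\gamma^2$, $\|g\|_\infty\le A$ and $x>0$,
\[
\Pb(P_ng\ge x)\le C\exp\Big(-\frac{mx^2}{c_\gamma\gamma^2+c_AAx}\Big).
\]
\item[\textbf{(A2)}:] There are $\Lambda\ge1$ and random integers $\eta_1,\dots,\eta_n\ge0$, possibly on an enlarged probability space, such that $\E[\eta_t\mid\D]\ge m/(\Lambda n)$ a.s.\ for every $t$, and
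\[
\E\exp\Big(\sum_{t=1}^n\eta_t\,g(Z_t)\Big)\le\exp\big(mP(e^g-1)\big)\quad\text{for every bounded measurable }g\ge0 .
\]
\item[\textbf{(A3)}:] There is $\kappa\ge1$ such that $\kappa^{-1}\|h-h_0\|_{2,Q}^2\le\mathcal E_Q(h)\le\kappa\|h-h_0\|_{2,Q}^2$ whenever $\|h\|_\infty\le F$.
\end{itemize}
Assumption \textbf{(A1)} is the hypothesis of \cite{Hang,KM} at one sample size. In \textbf{(A2)}, $\eta_t$ is the number of times $Z_t$ is selected, and the right-hand side is the Laplace transform of a Poisson process of intensity $mP$. This assumption requires no decay of dependence. It holds, for instance, when joint densities grow at most geometrically with the number of observations (Proposition \ref{dens}). Assumption \textbf{(A3)} holds under the usual conditions on the noise in Huber and quantile regression; see \cite[Section 7]{KM}. It is used only in Corollary \ref{dnn}.

\subsection{Deep neural networks}
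We use ReLU networks with at most $L\ge1$ hidden layers of arbitrary width, with output clipped to $[-F,F]$. Parameters are rational, so that the classes are countable. Let $\mathcal H(L)$ be the class of all such networks, and $\|h\|_0$ the least number of nonzero parameters of a network in this class that computes $h$. Let $\mathcal H(L,\rho)$ be the subclass obtained by clipping the maps
\[
x\mapsto W_{L+1}\big(W_L\cdots(W_1\tilde x)_+\cdots\big)_+,\qquad \tilde x=(x,1),\qquad \prod_j\|W_j\|_{\mathrm{Frob}}\le\rho .
\]

\section{Comparison with an independent sample}\label{s3}

\begin{theorem}\label{main}
The following statements are equivalent, in the quantitative sense given below.
\begin{enumerate}
\item[(a)] Assumptions \textbf{(A1)} and \textbf{(A2)} hold.
\item[(b)] There is $K\ge1$ such that, for every $q$, every $P$-integrable $g:\mathcal Z\to\R^q$ and every convex $\Psi:\R^q\to\R$,
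\begin{equation}\label{sym}
\E\,\Psi(P_ng-Pg)\le\E\,\Psi\Big(\frac Km\sum_{i=1}^m\varepsilon_ig(Z_i^*)\Big).
\end{equation}
\item[(c)] There is $K'\ge1$ such that, for every such $g$ and every even convex $\Psi$,
\begin{equation}\label{comp}
\E\,\Psi(P_ng-Pg)\le\E\,\Psi\big(K'(P_m^*g-Pg)\big).
\end{equation}
\end{enumerate}
Statement (a) implies (b) with $K$ depending only on $C,c_\gamma,c_A,\Lambda$. Statement (b) implies (a) with $C=1$, $c_\gamma=4K^2$ and $c_A=\Lambda=2K$. Finally, (b) implies (c) with $K'=2K$, and (c) implies (b) with $K=4K'$.
\end{theorem}

\noindent
The constant $K$ does not depend on $n$, $m$, $q$, $P$ or $\mathcal Z$. The case $m=n$ contains the following simple statement.

\begin{corollary}\label{laplace}
If $\E\prod_{t\le n}e^{g(Z_t)}\le(Pe^g)^n$ for every bounded measurable $g$, then \eqref{sym} and \eqref{comp} hold with $m=n$ and universal constants.
\end{corollary}

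Any i.i.d.\ inequality that bounds an even convex functional now applies to the dependent sample. We record three instances.

\begin{corollary}\label{ineq}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $\mathcal F\subset L_1(P)$ be countable.
\begin{enumerate}
\item For every $p\ge1$, $\E\|P_n-P\|_{\mathcal F}^p\le(K')^p\,\E\|P_m^*-P\|_{\mathcal F}^p$.
\item If $\|f\|_\infty\le A$ and $\mathrm{Var}_P(f)\le\gamma^2$ for all $f\in\mathcal F$, then for $x\ge1$, with probability at least $1-e^{-x}$,
\[
\|P_n-P\|_{\mathcal F}\lesssim\E\|P_m^*-P\|_{\mathcal F}+\gamma\sqrt{x/m}+Ax/m .
\]
\item Let $g$ take values in the symmetric $q\times q$ matrices, with $Pg=0$, $\|g\|_{\rm op}\le A$ and $\|Pg^2\|_{\rm op}\le\gamma^2$. Then for $x>0$,
\[
\Pb\big(\|P_ng\|_{\rm op}\ge K'x\big)\le2q\exp\Big(-\frac{mx^2}{2\gamma^2+2Ax/3}\Big).
\]
\end{enumerate}
\end{corollary}

\noindent
For example, a class of sets of VC dimension $V\ge1$ satisfies $\E\|P_n-P\|_{\mathcal F}\lesssim\sqrt{V/\varphi(n)}$.

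\section{Reweighted penalized estimators and error bounds}\label{s4}

Let $\mathcal H$ be a countable class of measurable functions bounded by $F$, and let $J:\mathcal H\to[0,\infty)$ be any penalty. Let $\widehat h\in\mathcal H$ be an estimator that minimizes, to within $1/m$,
\[
\frac1n\sum_{t=1}^nr(X_t)\,\ell_\tau\big(Y_t-h(X_t)\big)+J(h).
\]

\begin{theorem}\label{oracle}
Assume \textbf{(A1)} and \textbf{(A2)}, and let $K$ be as in \eqref{sym}.
\begin{enumerate}
\item For every density ratio $r$,
\[
\E\,\mathcal E_Q(\widehat h)\le2\inf_{h\in\mathcal H}\{\mathcal E_Q(h)+J(h)\}+\mathfrak R_m+\frac2m,
\]
where, with $X_i^*$ the covariate of $Z_i^*$,
\[
\mathfrak R_m=\E\sup_{h\in\mathcal H}\Big\{\frac{2K\mathcal K_\ell}{m}\sum_{i=1}^m\varepsilon_i\,r(X_i^*)(h-h_0)(X_i^*)-\mathcal E_Q(h)-2J(h)\Big\}.
\]
\item Suppose $r\le\Gamma$. Let $Z_i^Q$ be i.i.d.\ with distribution $Q$, and let $M$ be binomial with parameters $(m,1/\Gamma)$, these variables and the signs being independent. For every $Q$-integrable $g:\mathcal Z\to\R^q$ and every convex $\Psi$,
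\[
\E\,\Psi\big(P_n(rg)-Qg\big)\le\E\,\Psi\Big(\frac{K\Gamma}{m}\sum_{i=1}^M\varepsilon_ig(Z_i^Q)\Big).
\]
\end{enumerate}
\end{theorem}

\noindent
The term $\mathfrak R_m$ is an offset Rademacher complexity \cite{LRS} of independent covariates. The second part says that the reweighted dependent sample is worth about $\varphi(n)/\Gamma$ independent observations from the target. We illustrate the theorem on two classes of networks.

\begin{corollary}\label{dnn}
Assume \textbf{(A1)}, \textbf{(A2)} and \textbf{(A3)}, with covariates in $\R^d$.
\begin{enumerate}
\item If $\mathcal H=\mathcal H(L,\rho)$ and $J=0$, then
\[
\E\|\widehat h-h_0\|_{2,Q}^2\lesssim\inf_{h\in\mathcal H}\|h-h_0\|_{2,Q}^2+\rho\sqrt{\frac{L\,P[r^2(1+|X|^2)]}{m}}+\frac1m .
\]
\item Let $r\le\Gamma$, $\mathcal H=\mathcal H(L)$ and $J(h)=\lambda\|h\|_0$, where $\lambda=c_0\Gamma L\log^2(2dm)/m$ and $c_0$ is a sufficiently large constant. Then
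\[
\E\|\widehat h-h_0\|_{2,Q}^2\lesssim\inf_{h\in\mathcal H}\big\{\|h-h_0\|_{2,Q}^2+\lambda\|h\|_0\big\}+\frac\Gamma m .
\]
If, moreover, the covariates lie in $[0,1]^d$, $h_0$ lies in a H\"older ball of order $s$, and $L=\lceil L_0\log(2m)\rceil$ with $L_0$ large enough, this bound is $\mathcal O\big((\Gamma/m)^{2s/(2s+d)}\log^4(2m)\big)$.
\end{enumerate}
The implied constants do not depend on $\Gamma$.
\end{corollary}

\noindent
The first bound does not depend on the width and uses the untruncated ratio. The second places no bound on the weights.

\section{Some applications and examples}\label{s5}

\begin{proposition}\label{dens}
Let $\Lambda_0\ge1$, and let $k$ be an integer with $1\le k\le\min(n,2\Lambda_0n/m)$. Suppose that
\begin{equation}\label{joint}
\mathrm{Law}(Z_{t_1},\dots,Z_{t_j})\le\Lambda_0^{\,j}\,P^{\otimes j}
\end{equation}
for every $j$ and all $t_1<\dots<t_j$ with gaps at least $k$. Then \textbf{(A2)} holds with $\Lambda=2\Lambda_0$.
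\end{proposition}

\begin{proposition}\label{neg}
Let $\mathcal S=\{Z_1,\dots,Z_n\}$ be a random subset of size $n$ of a finite population, with inclusion probabilities $p_z$. Suppose that, for every set $T$,
\[
\Pb(T\subset\mathcal S)\le\prod_{z\in T}p_z,\qquad\Pb(T\cap\mathcal S=\emptyset)\le\prod_{z\in T}(1-p_z).
\]
Then \eqref{sym} and \eqref{comp} hold with $m=n$, $P(\{z\})=p_z/n$ and universal constants.
\end{proposition}

\begin{enumerate}
\item \textbf{Bounded conditional densities.} For a stationary process, \eqref{joint} holds if the conditional distribution of $Z_k$ given $(Z_t)_{t\le0}$ is at most $\Lambda_0P$. This is the bounded density ratio condition of covariate shift, imposed across time. For such processes, any Bernstein inequality, however it was obtained, implies the full comparison.

\item \textbf{Nonlinear autoregression.} Take $X_t=(Y_{t-1},\dots,Y_{t-d})$ in \eqref{model}. Suppose the i.i.d.\ innovations have a density with $p_\xi(y+a)\le c\,p_\xi(y)$ for all $y$ and $|a|\le F$, as Laplace and Student densities do. Given the past at time $0$, the density of $Z_{d+1}$ is within a factor $c^{d+1}$ of $p_\xi^{\otimes(d+1)}$. So the stationary solution satisfies \eqref{joint} with $k=d+1$ and any $\Lambda_0\ge c^{2d+2}$. It is also a uniformly ergodic Markov chain, so \textbf{(A1)} holds with $m=n$ \cite{Pau}.

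\item \textbf{Hidden dynamics.} Suppose the $Z_t$ are independent given an arbitrary latent process, with conditional distributions at most $\Lambda_0P$. Then \eqref{joint} holds with $k=1$. The latent process may be a deterministic dynamical system.

\item \textbf{Negatively dependent designs.} Proposition \ref{neg} covers every negatively associated design of fixed size. Corollary \ref{laplace} covers determinantal designs with a projection kernel of rank $n$. Indeed, if $\phi_1,\dots,\phi_n$ is an orthonormal basis of its range, then $\E\prod_te^{g(Z_t)}=\det(\langle e^g\phi_i,\phi_j\rangle)\le(Pe^g)^n$ by the arithmetic--geometric mean inequality.

\item \textbf{Neither assumption can be dropped.} The stationary random walk on a regular expander graph of fixed degree satisfies \textbf{(A1)} with $m=n$, and with constants independent of the number of vertices \cite{Pau}. Let $\mathcal F$ consist of the indicators of balls of radius $n$, and let the number of vertices tend to infinity. The trajectory lies in one ball, so $\|P_n-P\|_{\mathcal F}\to1$. Two independent points lie in a common ball with probability tending to zero, so $\E\|P_n^*-P\|_{\mathcal F}\to1/n$. Hence no constant $K'<n$ is valid under \textbf{(A1)} alone. Conversely, an equal mixture of two different i.i.d.\ laws satisfies \eqref{joint} with $\Lambda_0=2$, but $P_n$ does not converge to $P$.
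\end{enumerate}

\section{Conclusion and outlook}\label{s6}

A dependent sample can replace $\varphi(n)$ independent observations in all even convex inequalities exactly when \textbf{(A1)} and \textbf{(A2)} hold. Both conditions concern one function at a time, and neither involves the class of predictors. Some questions remain.
\begin{enumerate}
\item Our constant $K$ is very large, and we have not tried to optimize it.
\item We do not know whether evenness can be removed from \eqref{comp}.
\item Convex comparison is sensitive to rare events, such as long runs of tied observations, so mixing does not imply \textbf{(A2)}. It would be useful to characterize comparison up to an additive error. This would include the blocking method of \cite{Yu}.
\end{enumerate}

\section{Proofs of the main results}\label{s7}

\subsection{Some preliminary facts}
In Subsections 7.1 to 7.3, $\T$ is a finite set, $P$ is a probability on $\T$ with full support, and $\mu=mP$. Measures and functions on $\T$ are vectors, $\zeta u=\sum_x\zeta_xu(x)$, and $|\zeta|$ is the total mass of a nonnegative measure $\zeta$. We set
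\[
B_k=\sum_{i\le k}\delta_{Z_i^*},\qquad R_k=\sum_{i\le k}\varepsilon_i\delta_{Z_i^*}.
\]
We write $\mathrm{Poi}(\mu)$ for the law of a vector of independent Poisson variables with means $\mu_x$. The notation $\zeta\cx\zeta'$ means $\E\Psi(\zeta)\le\E\Psi(\zeta')$ for all convex $\Psi$. The notation $\zeta\icx\zeta'$ means the same for all coordinatewise nondecreasing convex $\Psi$.

Let $\zeta$ be an integrable random vector, and let $f$ be a random function with values in a finite set $\U\subset\R^\T$. Define $\W(\zeta,f)$ as the supremum of $\E\,\zeta f$ over all couplings of their laws. It is positively homogeneous and subadditive in each argument. We use five standard facts.

\begin{itemize}
\item[(F1)] \emph{Kantorovich duality} \cite[Theorem 5.10]{Vil}:
\[
\W(\zeta,f)=\inf_{\psi:\U\to\R}\Big\{\E\max_{u\in\U}\big(\zeta u-\psi(u)\big)+\E\psi(f)\Big\}.
\]
Hence $\zeta\cx\zeta'$ implies $\W(\zeta,f)\le\W(\zeta',f)$ for all $f$. The converse also holds. If $\Psi(z)=\max_u(zu-\psi(u))$ is a finite maximum and $f$ is a maximizer at $\zeta$, then $\E\Psi(\zeta)\le\W(\zeta',f)-\E\psi(f)\le\E\Psi(\zeta')$. General convex functions follow by monotone convergence. The same equivalence holds for $\icx$ and nonnegative $f$.

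\item[(F2)] \emph{Strassen's theorem} \cite{Str}. If $\zeta\cx\zeta'$, there is a coupling with $\zeta=\E[\zeta'\mid\zeta]$. If $\zeta\icx\zeta'$, there is one with $\zeta\le\E[\zeta'\mid\zeta]$. The first statement also holds in a metrizable compact convex set, with continuous convex test functions.

\item[(F3)] \emph{Contraction and symmetrization} \cite{LT,MZ}. For $1$-Lipschitz maps $\chi_i$ and any offset $a$,
\[
\E\sup_u\Big\{a(u)+\sum_i\varepsilon_i\chi_i(u_i)\Big\}\le\E\sup_u\Big\{a(u)+\sum_i\varepsilon_iu_i\Big\}.
\]
With (F1), this gives $\W(R_m,|f|)\le\W(R_m,f)$. Moreover $B_m-\mu\cx2R_m$.

\item[(F4)] \emph{Mutual information.} If $\E e^{H(U,v)}\le1$ for every fixed $v$, then $\E H(U,V)\le I(U;V)$. Also, $I(U;V)\le\E\,\mathrm{KL}(\mathrm{Law}(V\mid U)\,\|\,\pi)$ for any fixed law $\pi$.

\item[(F5)] \emph{Chernoff's method.} On any space, if $\E e^{m(P_n-P)g/b}\le e^{mPg^2}$ whenever $\|g\|_\infty\le1$, then \textbf{(A1)} holds with $C=1$, $c_\gamma=4b^2$, $c_A=2b$. To see this, apply the hypothesis to $xg/(2b\gamma^2+Ax)$ and use Markov's inequality.
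\end{itemize}

\subsection{Consequences of the subsample condition}
Call a random vector $S$ with nonnegative integer coordinates \emph{$\mu$-sub-Poisson} if $\E e^{Sg}\le e^{\mu(e^g-1)}$ for all $g\ge0$. Put $\vartheta=e^{20}$. The first lemma says that such a vector can be hidden in Poisson noise. It holds for any positive measure $\mu$ on a finite set.

\begin{lemma}\label{hide}
Let $S$ be $\mu$-sub-Poisson, let $N\sim\mathrm{Poi}(\vartheta\mu)$ be independent of $S$, and set $O=S+N$. Then
\[
\E\sum_x\big(\E[S_x-N_x\mid O]\big)_+\le\tfrac14\,\E|S| .
\]
\end{lemma}

\begin{proof}
Let $S'$ be a copy of $S$ that is conditionally independent of $S$ given $O$, so that $(S',O)$ has the law of $(S,O)$. Define the random functions
\[
a=\log(1+S'/\mu),\qquad b=\log\big(1+S'/(\vartheta\mu)\big).
\]
All expectations below are finite, since $S$ has exponential moments.

For integer vectors $s\le o$, we have $\Pb(N=o-s)/\Pb(N=o)\le\prod_x(o_x/\vartheta\mu_x)^{s_x}$. By (F4), and then by Jensen's inequality given $S$,
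\[
I(S;O)\le\E\sum_xS_x\log\frac{O_x}{\vartheta\mu_x}\le\E\sum_xS_x\log\Big(1+\frac{S_x}{\vartheta\mu_x}\Big)=\E\,S'b\le\E\,Ob .
\]
If $S'$ is replaced by a fixed vector, then $\E\exp(Sa+Nb-2|S'|)\le1$, by independence of $S$ and $N$. So (F4) gives
\[
\E[Sa+Nb]-2\E|S|\le I\big((S,N);S'\big)=I(O;S')=I(O;S).
\]
Together these yield $\E\,S(a-b)\le2\E|S|$. Now $a\ge b$ everywhere, and $a(x)-b(x)\ge\frac12\log\vartheta=10$ when $S'_x\ge\sqrt\vartheta\,\mu_x$. Therefore
\[
\E\sum_xS_x\ind\{S'_x\ge\sqrt\vartheta\,\mu_x\}\le\tfrac15\E|S| .
\]
Since $(2y-o)_+\le y^2/o$, the quantity in the lemma is at most
\[
\E\sum_x\frac{\E[S_x\mid O]^2}{O_x}=\E\sum_x\frac{S_xS_x'}{O_x}\le\frac15\E|S|+\E\sum_x\frac{S_x\sqrt\vartheta\,\mu_x}{N_x+1}\le\Big(\frac15+e^{-10}\Big)\E|S| .
\]
Here $0/0=0$. We used $S'\le O$, the bound $O_x\ge N_x+1$ when $S_x\ge1$, and $\E(N_x+1)^{-1}\le(\vartheta\mu_x)^{-1}$.
\end{proof}

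\begin{lemma}\label{positive}
If $S$ is $\mu$-sub-Poisson and $N\sim\mathrm{Poi}(\mu)$, then $S\icx24\vartheta N$.
\end{lemma}

\begin{proof}
Couple $S$ in any way with a nonnegative $f$ that takes values in a finite set $\U$. By (F1), it suffices to show $\E\,Sf\le24\vartheta\,\W(N,f)$. By homogeneity, assume $u<1$ for all $u\in\U$. Set $A_j(u)=\{x:2^{-j}\le u(x)<2^{1-j}\}$ for $1\le j\le q$, with $q$ large enough to cover all positive values. Let $S_j$ be the restriction of $S$ to $A_j(f)$, and put $\Sigma=\sum_j2^{-j}\E|S_j|$. Then $\E\,Sf\le2\Sigma$.

\emph{Step 1: inserting $S$ one level at a time.} Let $N_0,\dots,N_q$ be independent with law $\mathrm{Poi}(\vartheta\mu)$, and independent of $(S,f)$. Fix $\psi:\U\to\R$. For $0\le k\le q$, let
\[
\Phi_k=\max_{u\in\U}\Big\{\sum_{1\le j\le k}2^{-j}(S_j+N_j)(A_j(u))+\sum_{j>k}2^{1-j}N_j(A_j(u))-\psi(u)\Big\}.
\]
Let $u_k$ be the first maximizer in a fixed ordering of $\U$. Evaluating the objective of $\Phi_{k-1}$ at $u_k$ gives
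\[
\Phi_k-\Phi_{k-1}\le2^{-k}(S_k-N_k)(A_k(u_k)).
\]
The vector $(S_j)_{j\le k}$ is sub-Poisson with respect to $k$ copies of $\mu$. Indeed, for $g_j\ge0$ we have $\sum_jS_jg_j\le S(\max_jg_j)$ and $e^{\max_jg_j}-1\le\sum_j(e^{g_j}-1)$. Also, $u_k$ is a function of $(S_j+N_j)_{j\le k}$ and of the independent vectors $(N_j)_{j>k}$. So Lemma \ref{hide} gives
\[
\E[\Phi_k-\Phi_{k-1}]\le2^{-k}\cdot\frac14\sum_{j\le k}\E|S_j| .
\]
Summing over $k$ yields $\E\Phi_q-\E\Phi_0\le\Sigma/2$. Taking $u=f$ shows $\E\Phi_q\ge\Sigma-\E\psi(f)$. Hence
\begin{equation}\label{step1}
\E\,Sf\le4\big(\E\Phi_0+\E\psi(f)\big).
\end{equation}

\emph{Step 2: merging the levels.} For any $a:\U\to\R$ and $x\in\T$,
\begin{equation}\label{gen}
\sum_{j=1}^q\Big[\max_u\big(a(u)+2^{1-j}\ind\{x\in A_j(u)\}\big)-\max a\Big]\le\max_u\big(a(u)+6u(x)\big)-\max a .
\end{equation}
To see this, note that the right side is nonnegative and that the $j$-th bracket lies in $[0,2^{1-j}]$. If $j$ is the first index with a positive bracket, the left side is at most $4\cdot2^{-j}$. Some $u$ then has $u(x)\ge2^{-j}$ and $a(u)>\max a-2^{1-j}$, so the right side is at least $4\cdot2^{-j}$.

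For $t\in[0,1]$, take independent $N_0^t\sim\mathrm{Poi}(t\vartheta\mu)$ and $N_j^t\sim\mathrm{Poi}((1-t)\vartheta\mu)$, $j\ge1$. Consider
\[
t\mapsto\E\max_u\Big\{6N_0^tu+\sum_{j\ge1}2^{1-j}N_j^t(A_j(u))-\psi(u)\Big\}.
\]
For a Poisson variable $V$ with mean $\theta$, we have $\frac d{d\theta}\E H(V)=\E[H(V+1)-H(V)]$. By \eqref{gen}, the function above is therefore nondecreasing. Thus $\E\Phi_0\le\E\max_u\{6N_0u-\psi(u)\}$. Taking the infimum over $\psi$ in \eqref{step1} gives $\E\,Sf\le24\,\W(N_0,f)$. Finally $N_0\cx\vartheta N$, because $N$ can be obtained by keeping each point of $N_0$ with probability $1/\vartheta$.
\end{proof}

\begin{lemma}\label{nu}
Let the sample take values in $\T$ and satisfy \textbf{(A1)} and \textbf{(A2)}. Put $\nu=mP_n$ and $K_1=24\vartheta\Lambda$.
\begin{enumerate}
\item For every finitely valued $f\ge0$, $\W(\nu,f)\le9K_1\W(B_m,f)$.
\item There is $b=b(C,c_\gamma,c_A,\Lambda)$ such that $\E e^{(\nu-\mu)g/b}\le e^{\mu g^2}$ whenever $\|g\|_\infty\le1$.
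\end{enumerate}
\end{lemma}

\begin{proof}
The vector $S=\sum_t\eta_t\delta_{Z_t}$ is $\mu$-sub-Poisson, and $\nu\le\Lambda\E[S\mid\D]$. By Jensen's inequality and Lemma \ref{positive},
\begin{equation}\label{icx}
\nu\icx K_1N,\qquad N\sim\mathrm{Poi}(\mu).
\end{equation}

\emph{Part 1.} Take any coupling of $\nu$ and $f$. By (F2), construct $N$, conditionally independent of $f$ given $\nu$, with $\nu\le K_1\E[N\mid\nu]$. Set $V_x=N_x\nu_x/(K_1\E[N_x\mid\nu])$. Then $0\le V\le N$ and $\E[V\mid\nu,f]=\nu/K_1$. In particular,
\[
\E\,\nu f=K_1\E\,Vf,\qquad\E[\,|V|\mid f]\le m .
\]
Write $N=B_M$, where $M$ is Poisson with mean $m$ and independent of $(Z_i^*)$. Put $k=3m$. On $\{M\le k\}$ we have $Vf\le B_kf$, so this event contributes at most $\W(B_k,f)$ to $\E\,Vf$.

On $\{M>k\}$, let $B'$ be the counting measure of $k$ points among $Z_1^*,\dots,Z_M^*$ with the largest values of $f$. Let $\omega=\max(1,|V|/k)\le M/k$. The measure $V/\omega$ is at most $N$ and has mass at most $k$, so $Vf\le\omega B'f$. Consider the measure
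\[
\pi(\cdot)=\tfrac12\E\big[\omega\,\ind\{M>k\}\,\ind\{(B',f)\in\cdot\}\big].
\]
Its second marginal is at most the law of $f$, because $\E[\omega\mid f]\le2$. By a union bound over the choice of the $k$ points, its first marginal is at most the law of $B_k$ multiplied by
\[
\frac12\E\Big[\frac Mk\binom Mk\Big]=\frac{m+k}{2k}\,\frac{m^k}{k!}\le\frac23\Big(\frac e3\Big)^k\le1 .
\]
So $\pi$ is dominated by a coupling of $B_k$ and $f$. Since $f\ge0$, the event $\{M>k\}$ contributes at most $2\W(B_k,f)$. We conclude using $\W(B_{3m},f)\le3\W(B_m,f)$.

\emph{Part 2.} Suppose first that $\|g\|_\infty\le1$ and $\mu g^2\le v$ with $v\ge1$. Put $U=(\nu-\mu)g$. Applying \textbf{(A1)} to $\pm(g-Pg)$ gives $\Pb(|U|\ge x)\le2C\exp(-x^2/(c_\gamma v+2c_Ax))$. Hence $\E|U|^p\le c^p((vp)^{p/2}+p^p)$ for $p\ge2$. Since $\E U=0$, expanding the exponential gives
\begin{equation}\label{large}
\E e^{\theta U}\le e^{c_1v\theta^2}\qquad(|\theta|\le1/c_1),
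\end{equation}
where $c$ and $c_1\ge1$ depend only on $C,c_\gamma,c_A$.

Now let $s^2=\mu g^2$. The case $s\ge1$ follows from \eqref{large}, and $s=0$ is trivial. For $0<s<1$, put $g_1=g\ind\{|g|\le s\}$, $g_2=g-g_1$ and $\theta=\min(1/c_1,1/(2K_1))$. Applying \eqref{large} to $g_1/s$ with $v=1$ gives $\E e^{\theta(\nu-\mu)g_1}\le e^{s^2}$.

The function $a=|g_2|$ satisfies $a\le1$, $\mu a\le s$ and $\mu a^2\le s^2$. Let $\phi(x)=e^x-1-x$, which is convex and increasing on $[0,\infty)$. By centering, convexity and \eqref{icx},
\[
\E e^{\theta(\nu-\mu)g_2}-1\le\E\phi\big(\theta(\nu a+\mu a)\big)\le\E\phi(2\theta\,\nu a)\le\E\phi(Na)=e^{\mu(e^a-1)}-1-\mu a\le9s^2 .
\]
The last step uses $\mu(e^a-1)\le\mu a+s^2\le2s$ and $\phi(x)\le2x^2$ on $[0,2]$. The Cauchy--Schwarz inequality now gives $\E e^{\theta(\nu-\mu)g/2}\le e^{5s^2}$. By Jensen's inequality, $b=10/\theta$ works in all cases.
\end{proof}

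\subsection{A decomposition lemma}

\begin{lemma}\label{decomp}
There is a universal constant $C_0$ with the following property. Let $f$ be finitely valued and let $w>\W(R_m,f)$. Then there is a random function $f^\circ$, determined by $f$, such that:
\begin{enumerate}
\item $\E\,\mu|f-f^\circ|\le C_0w$;
\item $\W(\zeta,f^\circ)\le C_0w$ for every random vector $\zeta$ such that $\E e^{\zeta g}\le e^{\mu g^2}$ whenever $\|g\|_\infty\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof are universal. We have $w>0$. After multiplying $f$ and $w$ by the same small number, we may assume $\|f\|_\infty\le1/4$ and $\E\,\mu f^2\le w$. Since $\W(R_{m+1},f)\le2\W(R_m,f)$, (F1) provides $\psi$ with
\begin{equation}\label{psi}
\E\max_{u\in\U}\{R_{m+1}u-\psi(u)\}+\E\psi(f)\le2w .
\end{equation}

\emph{Step 1: an auxiliary Huber regression.} Take $x_1,\dots,x_{m+1}$ with law $P$ and standard Cauchy variables $e_1,\dots,e_{m+1}$, all independent and independent of $f$. For $\sigma>0$, we observe the pairs $(x_i,f(x_i)+\sigma e_i)$. Let $\ell$ be the Huber loss with $\ell(0)=\ell'(0)=0$ and $\ell''=\ind_{[-2,2]}$. Set
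\[
\Phi(\sigma)=\max_{u\in\U}\Big\{-\psi(u)-\frac\sigma2\sum_{i=1}^{m+1}\Big[\ell\Big(e_i+\frac{(f-u)(x_i)}\sigma\Big)-\ell(e_i)\Big]\Big\}.
\]
The first maximizer $\widehat u_\sigma$, in a fixed ordering of $\U$, is a symmetric function of the observed pairs.

Taking $u=f$ gives $\Phi(\sigma)\ge-\psi(f)$. As $\sigma\to\infty$, $\Phi(\sigma)$ tends to
\[
\Phi(\infty)=\max_u\Big\{\sum_i\tfrac12\ell'(e_i)(u-f)(x_i)-\psi(u)\Big\}.
\]
The variables $\ell'(e_i)/2$ are symmetric and bounded by $1$. So (F3) and \eqref{psi} give $\E\Phi(\infty)+\E\psi(f)\le2w$.

For real $a$, with $\Delta=a/\sigma$,
\[
\frac{d}{d\sigma}\Big\{-\sigma\big[\ell(e_i+a/\sigma)-\ell(e_i)\big]\Big\}=\int_0^\Delta z\,\ell''(e_i+z)\,dz\ge\frac12\min(1,\Delta^2)\,\ind\{|e_i|\le1\}.
\]
The function $\Phi$ is a finite maximum of $C^1$ functions, so almost everywhere its derivative is that of the function indexed by $\widehat u_\sigma$. Integrating over $\sigma$ and taking expectations gives
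\begin{equation}\label{area}
\int_0^\infty D(\sigma)\,d\sigma\le8w,\qquad D(\sigma):=\sum_{i=1}^{m+1}\E\Big[\ind\{|e_i|\le1\}\min\Big(1,\frac{(f-\widehat u_\sigma)(x_i)^2}{\sigma^2}\Big)\Big].
\end{equation}
We can therefore choose $\sigma_k\in[2^{-k},2^{1-k}]$, $k\ge1$, with $\sum_k2^{-k}D(\sigma_k)\le8w$.

\emph{Step 2: posterior approximations.} For $k\ge1$, let $O_k$ consist of $m$ observed pairs at noise level $\sigma_k$, with new independent points and noise for each $k$. Put $\mathcal G_k=(O_1,\dots,O_k)$. Using fresh randomness, draw $f_k$ from the conditional law of $f$ given $\mathcal G_k$. Set $f_0=0$ and
\[
\Delta_k=f-f_k,\qquad\delta_k=\E\,\mu\log(1+4^k\Delta_k^2)\qquad(k\ge0).
\]
We claim that
\begin{equation}\label{two}
\E\,\mu\big[4^j\Delta_k^2\,\ind\{|\Delta_k|\le2^{-j}\}\big]\le64\pi\,D(\sigma_j)\qquad(1\le j\le k).
\end{equation}
Write $\sigma=\sigma_j$, and let $x\sim P$ be independent of everything else. Let $T(y)$ be the value at $x$ of the estimator of Step 1, computed from $O_j$ and the additional pair $(x,y)$. Define
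\[
\Theta(a)=\int_{|y-a|\le\sigma}\min\Big(1,\frac{(a-T(y))^2}{\sigma^2}\Big)\frac{\sigma\,dy}{\pi(\sigma^2+(y-a)^2)} .
\]
By symmetry, $D(\sigma)=(m+1)\E\Theta(f(x))$. This also equals $(m+1)\E\Theta(f_k(x))$, because $(f_k,\mathcal G_k)$ and $(f,\mathcal G_k)$ have the same law.

If $|a-a'|\le2^{-j}\le\sigma$, the two intervals of integration share an interval of length at least $\sigma$. There, both densities are at least $1/(2\pi\sigma)$, and one of the two losses is at least $(a-a')^2/(4\sigma^2)$. So
\[
\Theta(a)+\Theta(a')\ge\frac{(a-a')^2}{8\pi\sigma^2}\ge\frac{4^j(a-a')^2}{32\pi},
\]
which proves \eqref{two}.

For $|\Delta|\le1/2$ and $k\ge1$,
\[
\log(1+4^k\Delta^2)\le6\sum_{j=1}^k(k-j+1)\,4^j\Delta^2\,\ind\{|\Delta|\le2^{-j}\}.
\]
Indeed, use the term $j=k$ if $|\Delta|\le2^{-k}$, and otherwise the term with $2^{-j-1}<|\Delta|\le2^{-j}$. Together with \eqref{two} and $\delta_0\le w$, this gives
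\begin{equation}\label{delta}
\sum_{k\ge0}2^{-k}\delta_k\lesssim w .
\end{equation}

\emph{Step 3: information.} Two Cauchy laws with scale $\sigma$ and locations at distance $\Delta$ have $\chi^2$-divergence $\Delta^2/(2\sigma^2)$, by direct integration. Their Kullback--Leibler divergence is thus at most $\log(1+\Delta^2/(2\sigma^2))$. Given $\mathcal G_k$ (with $\mathcal G_0$ trivial), $f_k$ is independent of $f$. Apply (F4) conditionally, with reference law that of observations generated from $f_k$. This gives
\[
I(f;O_{k+1}\mid\mathcal G_k)\le\E\,\mu\log(1+2\cdot4^k\Delta_k^2)\le2\delta_k .
\]
By the chain rule and \eqref{delta},
\begin{equation}\label{info}
\sum_{k\ge0}2^{-k}I(f;\mathcal G_{k+1})\lesssim w .
\end{equation}

\emph{Step 4: the decomposition.} Define, pointwise on $\T$,
\[
g_k=(f_{k+1}-f_k)\,\ind\big\{|f_{j+1}-f_j|\le2^{-j}\text{ for all }0\le j\le k\big\},\qquad f^\circ=\E\Big[\sum_{k\ge0}g_k\,\Big|\,f\Big].
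\]
The series converges because $|g_k|\le2^{-k}$.

Fix a point of $\T$. If $|\Delta_j|\le2^{-j-1}$ there for every $j$, then all the indicators equal $1$ and $\sum_kg_k=f$. Otherwise, let $j\ge1$ be the first index with $|\Delta_j|>2^{-j-1}$. The indicators with $k\le j-2$ equal $1$, so
\[
\Big|f-\sum_kg_k\Big|\le|\Delta_{j-1}|+\sum_{k\ge j-1}2^{-k}\le5\cdot2^{-j}\lesssim2^{-j}\log(1+4^j\Delta_j^2).
\]
Jensen's inequality and \eqref{delta} give part 1.

For part 2, any coupling of $\zeta$ with $f^\circ$ extends to a coupling with $f$. Generate the observations and posterior draws conditionally independently of $\zeta$ given $f$. Then $\E\,\zeta f^\circ=\sum_k\E\,\zeta g_k$, and $\zeta\to f\to\mathcal G_{k+1}\to g_k$ is a Markov chain. Since $\|2^kg_k\|_\infty\le1$, (F4) and data processing give
\[
2^k\,\E\,\zeta g_k\le I(f;\mathcal G_{k+1})+\E\,\mu(4^kg_k^2).
\]
Also $4^kg_k^2\le\min\big(1,4^k(\Delta_k-\Delta_{k+1})^2\big)$, so $\E\,\mu(4^kg_k^2)\lesssim\delta_k+\delta_{k+1}$. Part 2 follows from \eqref{delta} and \eqref{info}.
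\end{proof}

\subsection{Proof of Theorem \ref{main}}

\subsubsection*{1. (a) implies (b)}
By monotone convergence, we may take $\Psi$ to be a finite maximum of affine functions. Both sides of \eqref{sym} are then continuous in $g\in L_1(P)$, so we may take $g$ simple. Replace each observation by the level set of $g$ that contains it, and discard null sets. This preserves \textbf{(A1)} and \textbf{(A2)}, so we may assume $\mathcal Z=\T$. We must show $\nu-\mu\cx KR_m$, where $\nu=mP_n$.

Let $f$ be finitely valued and $w>\W(R_m,f)$. Take $f^\circ$ from Lemma \ref{decomp}, and put $v=|f-f^\circ|$. Part 2 of that lemma applies to $(\nu-\mu)/b$, by Lemma \ref{nu}. It also applies to $R_m$, since $\E e^{R_mg}=(P\cosh g)^m\le e^{\mu g^2}$ for $\|g\|_\infty\le1$. By (F3) and the symmetry of $R_m$,
\[
\W(R_m,v)\le\W(R_m,f-f^\circ)\le(1+C_0)w,
\]
and hence
\[
\W(B_m,v)\le\E\,\mu v+2\W(R_m,v)\le(3C_0+2)w .
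\]
Using part 1 of Lemma \ref{nu},
\[
\W(\nu-\mu,f)\le\W(\nu-\mu,f^\circ)+\W(\nu,v)+\E\,\mu v\le\big[bC_0+9K_1(3C_0+2)+C_0\big]w .
\]
Call the bracket $K$. Letting $w$ decrease to $\W(R_m,f)$ and applying (F1) proves the claim.

\subsubsection*{2. (b) implies (a)}
For $\|g\|_\infty\le1$, \eqref{sym} gives $\E e^{m(P_n-P)g/K}\le(P\cosh g)^m\le e^{mPg^2}$. So \textbf{(A1)} follows from (F5).

Identify $\mathcal Z$ with a Borel subset of $[0,1]$. A closed ball of signed measures on $[0,1]$ is convex, compact and metrizable in the weak-$*$ topology. Its continuous convex functions are uniform limits of finite maxima of maps $\zeta\mapsto\zeta g+c$ with $g$ continuous. By \eqref{sym} and (F2), there is thus a coupling with
\[
P_n-P=\frac Km\,\E\Big[\sum_{i\le m}\varepsilon_i\delta_{Z_i^*}\,\Big|\,\D\Big].
\]
According to an independent fair coin, let $B$ be either $\sum_{i\le m}\delta_{Z_i^*}$ or a copy of it independent of $\D$. Then $B$ is the counting measure of $m$ i.i.d.\ points, and
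\[
\E[B\mid\D]\ge\frac m{2K}(P_n-P)+\frac m2P\ge\frac m{2K}P_n .
\]
Assign each point of $B$ that equals an observed value to a uniformly chosen index with that value. Let $\eta_t$ be the number of points assigned to $t$. Then $\E[\eta_t\mid\D]\ge m/(2Kn)$ and $\sum_t\eta_t\delta_{Z_t}\le B$. For $g\ge0$, we have $\E e^{Bg}=(Pe^g)^m\le e^{mP(e^g-1)}$. So \textbf{(A2)} holds with $\Lambda=2K$.

\subsubsection*{3. (b) and (c) are equivalent}
For independent centered vectors $V_i$ and even convex $\Psi$, we have $\E\Psi(\sum_i\varepsilon_iV_i)\le\E\Psi(2\sum_iV_i)$. This follows by splitting the sum according to the signs and using Jensen's inequality. So \eqref{sym}, applied to $g-Pg$, gives (c) with $K'=2K$.

Conversely, assume (c). Let $V=P_ng-Pg$, let $V'$ be an independent copy, and let $\Psi_e$ be the even part of a convex $\Psi$. By Jensen's inequality, convexity, \eqref{comp} and symmetrization,
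\[
\E\Psi(V)\le\E\Psi(V-V')\le\E\Psi_e(2V)\le\E\Psi_e\Big(\frac{4K'}m\sum_i\varepsilon_ig(Z_i^*)\Big).
\]
The last sum is symmetric, so $\Psi_e$ can be replaced there by $\Psi$. \qed

\subsection{Proofs of Corollaries \ref{laplace} and \ref{ineq}}
In Corollary \ref{laplace}, \textbf{(A2)} holds with $\eta_t=1$ and $\Lambda=1$. The hypothesis of (F5) holds with $b=1$, because $e^x-1-x\le x^2$ on $[-1,1]$.

For part 1 of Corollary \ref{ineq}, use $\Psi(x)=\|x\|_\infty^p$ in \eqref{comp} for finite subclasses, and pass to the limit. For part 2, Talagrand's inequality \cite{Bou} bounds the $L_p$ norm of $\|P_m^*-P\|_{\mathcal F}$ by a universal multiple of $\E\|P_m^*-P\|_{\mathcal F}+\gamma\sqrt{p/m}+Ap/m$. Apply part 1 and Markov's inequality with $p=x$.

For part 3, the map $H\mapsto\operatorname{tr}\cosh H$ is even and convex. By \eqref{comp} and the i.i.d.\ bound in \cite[Section 6]{Tro}, for $0<\theta<3/A$,
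\[
\E\operatorname{tr}\cosh(\theta mP_ng/K')\le\E\operatorname{tr}\cosh(\theta mP_m^*g)\le q\exp\Big(\frac{m\theta^2\gamma^2}{2(1-A\theta/3)}\Big).
\]
Use Markov's inequality with $\theta=x/(\gamma^2+Ax/3)$. \qed

\subsection{Proof of Theorem \ref{oracle}}
Each $G_h$ is integrable, since $|G_h|\le2F\mathcal K_\ell\,r$. We have
\[
\mathcal E_Q(\widehat h)\le2\big[P_nG_{\widehat h}+J(\widehat h)\big]+\sup_{h\in\mathcal H}\big\{2(P-P_n)G_h-\mathcal E_Q(h)-2J(h)\big\}.
\]
By the definition of $\widehat h$, the first term has expectation at most $2\inf_h\{\mathcal E_Q(h)+J(h)\}+2/m$. The second term is a convex functional of $P_n-P$. Apply \eqref{sym} to finite subclasses and pass to the limit. Then remove the loss by (F3), conditionally on the $Z_i^*$. This bounds its expectation by $\mathfrak R_m$.

For part 2, apply \eqref{sym} to $rg$. Given the $Z_i^*$ and the signs, let $\beta_i$ be independent Bernoulli variables with means $r(X_i^*)/\Gamma$. By Jensen's inequality, $r(X_i^*)$ may be replaced by $\Gamma\beta_i$. The number of indices with $\beta_i=1$ is binomial with parameters $(m,1/\Gamma)$. Given these indices, the corresponding points are i.i.d.\ with distribution $Q$. \qed

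\subsection{Proof of Corollary \ref{dnn}}
By Theorem \ref{oracle} and \textbf{(A3)}, it remains to bound $\mathfrak R_m$, which is a standard i.i.d.\ computation.

\emph{Part 1.} Drop the nonpositive offset and the centered term in $h_0$, and remove the clipping by (F3). By positive homogeneity, multiplying the output by $r(x)$ amounts to feeding the network with $r(x)\tilde x$. By \cite[Theorem 1]{GRS}, for inputs $z_1,\dots,z_m$ and any width, the expected Rademacher supremum of these networks is at most
\[
\rho\big(1+\sqrt{2(L+1)\log2}\big)\Big(\sum_i|z_i|^2\Big)^{1/2}.
\]
Jensen's inequality completes the proof.

\emph{Part 2.} Put $v_h=r(h-h_0)/(2F\Gamma)\in[-1,1]$ and $v_i=v_h(X_i^*)$. By \textbf{(A3)}, $\mathcal E_Q(h)\ge4F^2\Gamma Pv_h^2/\kappa$. So, with $c_1=4FK\mathcal K_\ell$, $\pi(h)=mJ(h)/(c_1\Gamma)$ and a constant $c\in(0,1/8]$,
\[
\mathfrak R_m\le\frac{c_1\Gamma}m\,\E\sup_h\Big\{\sum_i\varepsilon_iv_i-3cmPv_h^2-2\pi(h)\Big\}.
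\]
Let $H=\E\sup_h\{\sum_i\varepsilon_iv_i-c\sum_iv_i^2-\pi(h)\}$. Symmetrization with a ghost sample, followed by (F3), gives
\[
\E\sup_h\Big\{c\sum_iv_i^2-3cmPv_h^2-\pi(h)\Big\}\le\E\sup_h\Big\{4c\sum_i\varepsilon_iv_i^2-2c\sum_iv_i^2-\pi(h)\Big\}\le H .
\]
Hence $\mathfrak R_m\le2c_1\Gamma H/m$.

Condition on the $X_i^*$. After unused units are deleted, networks with $S\ge1$ nonzero parameters have at most $(2LSd)^{O(S)}$ architectures. Each has pseudo-dimension $O(SL\log(2S))$ \cite{BHLM}. By \cite[Theorem 12.2]{AB} if $S\le m$, and by a grid if $S>m$, their vectors $(v_i)$ have a sup-norm $1/m$-net $\mathcal N_S\subset[-1,1]^m$ with $\log|\mathcal N_S|\lesssim SL\log^2(2dm)$. Also $|\mathcal N_0|=1$. For a fixed vector $a$, $\E\exp\{2c(\sum_i\varepsilon_ia_i-c\sum_ia_i^2)\}\le1$. Therefore
\[
H\le2+\frac1{2c}\log\sum_{S\ge0}\exp\Big(\big(O(1)-2cc_0/c_1\big)SL\log^2(2dm)\Big),
\]
which is bounded when $c_0$ is large enough.

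For the H\"older rate we may assume $\Gamma\le m$. Put $\epsilon=(\Gamma/m)^{s/(2s+d)}$. By \cite[Theorem 5]{SH}, a network of depth $O(\log(2m))$ with $O(\epsilon^{-d/s}\log(2m))$ nonzero parameters approximates $h_0$ uniformly to within $O(\epsilon)$. Its nonzero parameters can be taken rational by continuity. Insert it in the oracle inequality. \qed

\subsection{Proofs of Propositions \ref{dens} and \ref{neg}}
For Proposition \ref{dens}, choose a uniform residue class modulo $k$. Keep each of its indices independently with probability $\theta=km/(2\Lambda_0n)\le1$, independently of the data. Let $\eta_t$ indicate that $t$ is kept. Then $\E[\eta_t\mid\D]=m/(2\Lambda_0n)$. Each class has at most $2n/k$ indices. For $a=e^g-1\ge0$, expanding the product and using \eqref{joint} gives
\[
\E\prod_t\big(1+\eta_ta(Z_t)\big)\le(1+\theta\Lambda_0Pa)^{2n/k}\le e^{mPa}.
\]

For Proposition \ref{neg}, we claim that
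\[
\E\prod_{z\in\mathcal S}e^{g(z)}\le\prod_z\big(1+p_z(e^{g(z)}-1)\big)\le e^{nP(e^g-1)}
\]
when $g$ has constant sign. For $g\ge0$, expand $\prod_{z\in\mathcal S}(1+(e^{g(z)}-1))$ and use the first hypothesis. For $g\le0$, write the product as $\prod_ze^{g(z)}\prod_{z\notin\mathcal S}e^{-g(z)}$ and use the second in the same way. Thus \textbf{(A2)} holds with $\eta_t=1$ and $\Lambda=1$. Splitting a general $g$ into its positive and negative parts, the Cauchy--Schwarz inequality gives the hypothesis of (F5) with $b=2$. Theorem \ref{main} applies. \qed

\end{document}
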